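# One Design for Many Enclosing Ellipsoidal Cylinders: Exact Worst-Case Guarantees and an Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum-area enclosing ellipsoidal cylinder problem and its dual, $D_k$-optimal approximate design, are posed for a subspace fixed in advance. We ask how well a single design can serve several subspaces. For every family of subspaces, we determine exactly which efficiencies can be guaranteed on all data sets. For subsets of the parameters, whatever is attainable when the data matrix is the identity is attainable always, and the best guaranteed common efficiency is determined by a Shannon capacity. For nested subspaces of dimensions $1,\dots,n$, it equals $1/\sum_{j=1}^n (j-1)^{j-1}/j^j$, which is asymptotic to $\mathrm e/\ln n$. The same characterization holds for the duality gaps of one ellipsoid and one design, and for D-efficiencies in a family of submodels. A Frank-Wolfe method approximates the ellipsoid and the design with an iteration bound free of condition numbers.

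## 1 Introduction

We consider the minimum-area enclosing ellipsoidal cylinder (MAEC) problem when the subspace in which area is measured is not known beforehand. Ahipaşaoğlu and Todd [1] give convex formulations of this problem and its dual for one $k$-dimensional subspace of $\mathbf R^n$. The dual asks for an optimal design for estimating $k$ out of $n$ regression parameters.

In their experiments the problem is solved afresh for each value of $k$. After scaling, however, neither their feasible matrices nor their feasible designs depend on the subspace. Only the objectives do. One can therefore ask how good a single solution can be for all $k$ at once, or for any given family of subspaces. A statistician faces this question whenever an experiment is run before the parameters of interest have been settled.

For a given model, designs with several objectives are well understood; see Läuter [18], Cook and Wong [7], and, for recent algorithms, Harman [13]. Dette [9] and Dette and Franke [10] obtain explicit solutions for polynomial regression. We know of only two basic guarantees for this question that hold in every model. Averaging $q$ optimal designs gives efficiency $1/q$ for each criterion. A D-optimal design has efficiency at least $k/n$ for every $k$-dimensional subspace, by the Kiefer-Wolfowitz theorem [17]; bounds of this kind go back to Atwood [2]. Combining the two over geometrically spaced values of $k$ gives order $1/\ln n$ for nested subspaces. To our knowledge, the best possible guarantees have not been determined.

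We determine them for every family. A list of efficiencies can be guaranteed on all data sets if and only if it satisfies a counting condition with respect to some flag of subspaces carrying weights (Theorem 2.1). The flag and weights do not depend on the data, and they specify a criterion whose optimization delivers the guarantee.

For subsets of the parameters, it follows that the model in which each observation measures one parameter is the least favorable one. Correlations among regressors never make the objectives harder to reconcile. For $n=100$, some design always has efficiency about $0.37$ or more for all $k$ simultaneously, and this cannot be improved, whereas a D-optimal design may have efficiency $0.01$.

Section 2 formulates the problem and states the main theorem. Its two directions are proved in Sections 3 and 4. Section 5 evaluates the guarantees, Section 6 gives the algorithm, and Section 7 discusses the limits of the results.

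## 2 Problem formulation and main theorem

We first restate the problems of [1] for an arbitrary subspace, and then introduce the objects that describe the answer.

### 2.1 Problem definition, weak duality

A *data set* is a matrix $X=[x_1,\dots,x_m]$ whose columns span $\mathbf R^n$; the number $m$ is arbitrary. A *design* is a probability vector $u\in\mathbf R^m$, and its information matrix is $M(u):=\sum_i u_ix_ix_i^T$. A matrix $H\succeq0$ is *enclosing* if $x_i^THx_i\le1$ for all $i$. It defines a central ellipsoid, possibly degenerate, containing the data. The enclosing matrices form a compact set. We write $A\bullet C:=\mathrm{Tr}(AC)$ and use the convention $0^0=1$.

Let $\Pi$ be a subspace of dimension $k\ge1$, and let the columns of $B$ be an orthonormal basis of $\Pi$. For $A\succeq0$, set
$$
s_\Pi(A):=\det(B^TAB)^{1/k},\qquad d_\Pi(A):=\max\{(\det K)^{1/k}:K\succeq0,\ BKB^T\preceq A\}.
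$$
Both functions are nondecreasing in the semidefinite order, homogeneous of degree one, and concave by Minkowski's determinant inequality. The first is continuous. The second is upper semicontinuous, since the feasible matrices $K$ stay bounded along a convergent sequence of $A$'s. Also $d_\Pi\le s_\Pi$.

If $A\succ0$, the constraint on $K$ reads $K\preceq(B^TA^{-1}B)^{-1}$, so that
$$
d_\Pi(A)=1/s_\Pi(A^{-1}). \tag{2.1}
$$
For nonsingular $T$, expressing $TB$ in an orthonormal basis of $T\Pi$ gives
$$
s_\Pi(T^TAT)=s_{T\Pi}(A)\,s_\Pi(T^TT). \tag{2.2}
$$

Up to scaling, problem $(P)$ of [1] maximizes $s_\Pi(H)$ over enclosing $H$, and problem $(D)$ maximizes $d_\Pi(M(u))$ over designs. We use three measures of quality:
$$
\mathrm{eff}_\Pi(u):=\frac{d_\Pi(M(u))}{\max_{u'}d_\Pi(M(u'))},\qquad
\mathrm{sub}_\Pi(u):=\frac{s_\Pi(M(u))}{\max_{u'}s_\Pi(M(u'))},\qquad
\mathrm{sec}_\Pi(H):=\frac{s_\Pi(H)}{\max_{H'}s_\Pi(H')}.
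$$
If an observation at $x_i$ has mean $x_i^T\theta$, the first is the $D_k$-efficiency for estimating $B^T\theta$. The second is the D-efficiency in the submodel $\theta\in\Pi$. By Lemma 2.1 of [1], the third is the $(2/k)$th power of the ratio of the MAEC area to the area in which the ellipsoid of $H$ meets $\Pi$.

The next lemma is the weak duality argument of [1].

**Lemma 2.1** *If $A,C\succeq0$, then $k\,s_\Pi(A)\,d_\Pi(C)\le A\bullet C$.*

**Proof:** If $K\succeq 0$ and $BKB^T\preceq C$, then $A\bullet C\ge(B^TAB)\bullet K\ge k\,s_\Pi(A)(\det K)^{1/k}$, by the arithmetic-geometric mean inequality. □

For enclosing $H$ we have $H\bullet M(u)\le1$. Applying the lemma to a pair of optimal solutions therefore gives
$$
r_\Pi(H,u):=k\,s_\Pi(H)\,d_\Pi(M(u))\le\mathrm{sec}_\Pi(H)\,\mathrm{eff}_\Pi(u). \tag{2.3}
$$
Thus $r_\Pi$ bounds both efficiencies from below. The duality gap of [1] is $-k\ln r_\Pi(H,u)$.

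We treat individual and average efficiencies together.

**Definition 2.1** *A* requirement *is a pair $(p,\eta)$, where $p$ is a finitely supported probability distribution on the nonzero subspaces of $\mathbf R^n$ and $\eta>0$. For any quantity $f_\Pi\ge0$ indexed by subspaces, put $f_p:=\prod_\Pi f_\Pi^{\,p(\Pi)}$. Also put $\kappa_p:=\prod_\Pi(\dim\Pi)^{p(\Pi)}$.*

When $p$ is a point mass, the inequality $\mathrm{eff}_p(u)\ge\eta$ asks for efficiency $\eta$ for one subspace.

### 2.2 Weighted flags

**Definition 2.2** *A* weighted flag *consists of subspaces $0=F_0\subset F_1\subset\dots\subset F_n=\mathbf R^n$, with $\dim F_a=a$, and weights $w_1\ge\dots\ge w_n\ge0$ adding to one. For a subspace $\Pi$ of dimension $k\ge1$, define*
$$
J(\Pi):=\{a:\Pi\cap F_a\ne\Pi\cap F_{a-1}\},\qquad \beta_\Pi:=k\Big(\prod_{a\in J(\Pi)}w_a\Big)^{1/k}.
$$

The set $J(\Pi)$ has exactly $k$ elements. We represent a flag by an orthogonal matrix $Q$ whose first $a$ columns span $F_a$, for each $a$. For a $k$-element set $S$, let $Q_S$ consist of the corresponding columns, and let $\pi_S:=\det(Q_S^TB)^2$. By the Cauchy-Binet formula, for $\lambda\ge0$,
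$$
s_\Pi\big(Q\,\mathrm{Diag}(\lambda)\,Q^T\big)^k=\sum_S\pi_S\prod_{a\in S}\lambda_a,\qquad\sum_S\pi_S=1. \tag{2.4}
$$
We need a standard fact about echelon forms.

**Lemma 2.2** *Let $J=J(\Pi)$. Then $\pi_J>0$, and $\prod_{a\in S}w_a\ge\prod_{a\in J}w_a$ whenever $\pi_S>0$. Moreover, $\beta_\Pi$ is an upper semicontinuous function of $(Q,w)$.*

**Proof:** Write $J=\{a_1<\dots<a_k\}$. Choose a basis of $\Pi$ whose $j$th vector lies in $F_{a_j}\setminus F_{a_j-1}$. In the coordinates given by $Q$, this vector has its last nonzero entry in row $a_j$. The rows $J$ of the basis matrix thus form a nonsingular triangular matrix.

If the $j$th smallest element of $S$ exceeds $a_j$, then the first $j$ columns are supported on at most $j-1$ of the rows $S$, and $\pi_S=0$. Since $w$ is nonincreasing, the product inequality follows.

Finally, $\pi_J$ stays positive at all $(Q',w')$ near $(Q,w)$. By the product inequality at $(Q',w')$, the value of $\beta_\Pi$ there is at most $k(\prod_{a\in J}w'_a)^{1/k}$. This tends to the value at $(Q,w)$. □

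We can now state our main result.

**Theorem 2.1** *For any set $\mathcal R$ of requirements, the following are equivalent:*

*(a) every data set has an enclosing $H$ and a design $u$ with $r_p(H,u)\ge\eta$ for all $(p,\eta)\in\mathcal R$;*

*(b) every data set has a design $u$ with $\mathrm{eff}_p(u)\ge\eta$ for all $(p,\eta)\in\mathcal R$;*

*(c) every data set has a design $u$ with $\mathrm{sub}_p(u)\ge\eta$ for all $(p,\eta)\in\mathcal R$; and*

*(d) some weighted flag satisfies $\beta_p\ge\eta$ for all $(p,\eta)\in\mathcal R$.*

By (2.3), (a) implies (b). Section 3 shows that (d) implies (a) and (c). Section 4 shows that each of (b) and (c) implies (d).

## 3 Sufficiency of the flag condition

Suppose first that $w_n>0$, and let $W:=\mathrm{Diag}(w)$. Fix one type of triangular matrix, upper or lower. Each $M\succ0$ has a unique factorization $M=TT^T$, with $T$ of that type and with positive diagonal. Define the smooth function
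$$
h(M):=\sum_a w_a\ln T_{aa}^2 .
$$
Since the diagonals of triangular matrices multiply,
$$
h(TCT^T)=h(M)+h(C)\quad\text{for all }C\succ0. \tag{3.1}
$$
Criteria of this form and their optimality conditions are known [9, 18]. We include the short proof of the fact we use.

**Lemma 3.1** *If $w_n>0$, then for either type there is a design $u$ with $M(u)=TT^T\succ0$ such that $H:=T^{-T}WT^{-1}$ is enclosing.*

**Proof:** Over all nonsingular designs, the numbers $T_{aa}^2\le M_{aa}$ are bounded above, and their product is $\det M$. Hence $h(M(u))\to-\infty$ as $\det M(u)\to0$, and $h$ attains its maximum at a nonsingular design $u$.

Differentiating the factorization at the identity shows that the derivative of $h$ at $I$ in a direction $\Delta$ is $W\bullet\Delta$. Let $e_i$ be the $i$th unit vector and $z:=T^{-1}x_i$. Then
$$
M((1-\tau)u+\tau e_i)=T\big(I+\tau(zz^T-I)\big)T^T.
$$
By (3.1) and optimality, $z^TWz-1\le0$, which says that $x_i^THx_i\le1$. □

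This condition controls every subspace, including those that do not belong to the flag.

**Theorem 3.1** *For every weighted flag and every data set, there are an enclosing $H$ and designs $u$ and $u'$ such that, simultaneously for all nonzero subspaces $\Pi$,*
$$
r_\Pi(H,u)\ge\beta_\Pi\qquad\text{and}\qquad\mathrm{sub}_\Pi(u')\ge\beta_\Pi .
$$

**Proof:** After an orthogonal change of coordinates, $Q=I$. Assume first that $w_n>0$. By (2.4) and Lemma 2.2, every $\Pi$ satisfies
$$
s_\Pi(W)\ge\beta_\Pi/k,\qquad s_\Pi(W^{-1})\le k/\beta_\Pi. \tag{3.2}
$$
A nonsingular upper triangular matrix preserves each $F_a$. Applying it to $\Pi$ therefore changes neither $J(\Pi)$ nor $\beta_\Pi$.

Take $u$, $T$, and $H$ from Lemma 3.1, with $T$ upper triangular. By (2.1), (2.2), and (3.2),
$$
r_\Pi(H,u)=k\,\frac{s_\Pi(T^{-T}WT^{-1})}{s_\Pi(T^{-T}T^{-1})}=k\,s_{T^{-1}\Pi}(W)\ge\beta_\Pi. \tag{3.3}
$$

Next take $u'$, $T$, and $H'$ from the lemma, with $T$ lower triangular. By Lemma 2.1, every design $u''$ has $s_\Pi(M(u''))\le1/(k\,d_\Pi(H'))$. Hence
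$$
\mathrm{sub}_\Pi(u')\ge k\,d_\Pi(H')\,s_\Pi(M(u'))=k\,\frac{s_\Pi(TT^T)}{s_\Pi(TW^{-1}T^T)}=\frac{k}{s_{T^T\Pi}(W^{-1})}\ge\beta_\Pi .
$$

If $w_n=0$, use the weights $(1-\delta)w_a+\delta/n$ and take a limit point of $(H,u,u')$ as $\delta\downarrow0$. The inequalities persist for every $\Pi$ by upper semicontinuity. □

Uniform weights give the classical bound $k/n$. Weights $1/k$ on the first $k$ steps of a flag with $F_k=\Pi$ give $r_\Pi=1$, which is the strong duality of [1].

## 4 Necessity of the flag condition

We now have to produce a flag, knowing only that good designs always exist. We apply this hypothesis repeatedly, letting the information matrix found at one stage define the data set for the next. The weights will be the growth rates of the eigenvalues of the resulting matrices, and the flag will come from their eigenvectors.

Extracting a flag from a diverging sequence of matrices is a familiar idea in geometric invariant theory. Recent relatives are Hirai's duality theorem on Hadamard manifolds [14] and its use by Sakabe, Doğan, and Walter [19]. The argument below does not rely on those results.

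### 4.1 Growth rates

**Lemma 4.1** *Let $G_0=I,G_1,G_2,\dots$ be positive definite, with $G_{t-1}^{-1}\bullet G_t\le1$ for $t\ge1$. There are a weighted flag and a subsequence along which, for every nonzero subspace $\Pi$,*
$$
\limsup_t\,d_\Pi(G_t)^{1/t}\le\beta_\Pi/\dim\Pi .
$$

**Proof:** Write $G_t=Q_t\,\mathrm{Diag}(\lambda(t))\,Q_t^T$, with $Q_t$ orthogonal and the eigenvalues in nonincreasing order. The matrices $N_j:=G_{j-1}^{-1/2}G_j^{1/2}$ have Frobenius norm at most one, and $G_t^{1/2}=N_1\cdots N_t$.

Let $\sigma_a$ denote the $a$th largest singular value. Horn's inequality (see [5]) states that $\prod_{a\le b}\sigma_a$ is submultiplicative. Hence
$$
\prod_{a\le b}\lambda_a(t)^{1/t}\le\prod_{a\le b}\ \prod_{j=1}^t\sigma_a(N_j)^{2/t},\qquad b=1,\dots,n.
$$
For nonincreasing positive sequences, such inequalities between all partial products imply the same inequality between the sums [5, Chapter II]. Thus
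$$
\sum_a\lambda_a(t)^{1/t}\le\sum_a\prod_{j=1}^t\sigma_a(N_j)^{2/t}\le\frac1t\sum_{j=1}^t\sum_a\sigma_a(N_j)^2\le1 .
$$

Pass to a subsequence along which $Q_t\to Q$ and $\lambda_a(t)^{1/t}\to v_a$ for each $a$. Take the flag given by $Q$, with weights $w_a:=v_a+(1-\sum_bv_b)/n\ge v_a$.

Now let $\Pi$ have dimension $k$, let $J=J(\Pi)$, and let $\pi_J(t)$ be computed from $Q_t$. Keeping one term of (2.4) gives
$$
d_\Pi(G_t)^{-k}=s_\Pi(G_t^{-1})^k\ge\pi_J(t)\prod_{a\in J}\lambda_a(t)^{-1}.
$$
By Lemma 2.2, $\pi_J(t)$ has a positive limit. Taking $(kt)$th roots proves the claim. □

### 4.2 Least favorable data sets

**Lemma 4.2** *Let $\mathcal R$ be finite, and suppose that (b) or (c) of Theorem 2.1 holds. For every $G\succ0$ and $\delta\in(0,1)$, there is $G_+\succ0$ with $G^{-1}\bullet G_+=1$ and*
$$
d_p(G_+)\ge(1-\delta)\frac{\eta}{\kappa_p}\,d_p(G)\quad\text{for all }(p,\eta)\in\mathcal R. \tag{4.1}
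$$

**Proof:** Only finitely many subspaces $\Pi$ occur in $\mathcal R$. For $A\succ0$, form a data set $X(A)$ from the columns of $A^{1/2}$ and, for each such $\Pi$, the columns of
$$
B(B^TA^{-1}B)^{-1/2}\qquad\text{and}\qquad AB(B^TAB)^{-1/2}. \tag{4.2}
$$
Every column $x$ has $x^TA^{-1}x=1$. Hence every design on $X(A)$ satisfies $A^{-1}\bullet M(u)=1$.

The uniform design on the first block in (4.2) has $d_\Pi(M)=d_\Pi(A)/k$. The uniform design on the second has $s_\Pi(M)=s_\Pi(A)/k$. These values bound the optima from below, so every design on $X(A)$ satisfies
$$
d_p(M(u))\ge\frac{\mathrm{eff}_p(u)}{\kappa_p}\,d_p(A),\qquad s_p(M(u))\ge\frac{\mathrm{sub}_p(u)}{\kappa_p}\,s_p(A). \tag{4.3}
$$

If (b) holds, let $u$ be the design it provides for $X(G)$. Then $G_+:=(1-\delta)M(u)+\delta G/n$ has the required properties.

If (c) holds, the step has to be taken backwards, and we use a fixed point. Let
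$$
\mathcal C:=\{C:C\succeq(\delta/n)I,\ \mathrm{Tr}\,C=1\}.
$$
For $C\in\mathcal C$, put $T_C:=G^{-1/2}C^{-1/2}$ and $A_C:=T_CT_C^T$. Let $\Psi(C)$ be the set of $C'\in\mathcal C$ such that
$$
s_p(T_CC'T_C^T)\ge(1-\delta)\frac{\eta}{\kappa_p}\,s_p(A_C)\quad\text{for all }(p,\eta)\in\mathcal R. \tag{4.4}
$$
Each $s_p$ is continuous, and it is concave as a geometric mean of nonnegative concave functions. So $\Psi$ has a closed graph and convex values. Its values are also nonempty: if $u$ is the design that (c) provides for $X(A_C)$, then (4.3) shows that
$$
(1-\delta)T_C^{-1}M(u)T_C^{-T}+\delta I/n\in\Psi(C).
$$

Kakutani's theorem [15] states that such a map of a nonempty compact convex set to its subsets has a fixed point $C\in\Psi(C)$. Put $G_+:=A_C^{-1}=G^{1/2}CG^{1/2}$. Then $G^{-1}\bullet G_+=\mathrm{Tr}\,C=1$. Since $T_CCT_C^T=G^{-1}$, inequality (4.4) with $C'=C$ becomes (4.1), by (2.1). □

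**Proof of Theorem 2.1:** In view of Theorem 3.1 and (2.3), it remains to derive (d) from (b) or (c).

Let $\mathcal R$ be finite. Start with $G_0=I$, and obtain $G_t$ from $G_{t-1}$ by Lemma 4.2 with $\delta=1/(t+1)$. Since $d_p(I)=1$,
$$
d_p(G_t)\ge\frac{(\eta/\kappa_p)^t}{t+1}\quad\text{for all }(p,\eta)\in\mathcal R.
$$
Taking $t$th roots, we see that the weighted flag of Lemma 4.1 satisfies $\eta/\kappa_p\le\beta_p/\kappa_p$ for every requirement.

For general $\mathcal R$, each requirement defines a closed subset $\{\beta_p\ge\eta\}$ of the compact set of pairs $(Q,w)$, by Lemma 2.2. We have just shown that any finitely many of these subsets intersect. Hence they all do. □

## 5 Evaluating the guarantees

For a nonempty family $\mathcal F$ of nonzero subspaces, the best guaranteed common efficiency is
$$
\eta^*(\mathcal F):=\inf_X\ \max_u\ \inf_{\Pi\in\mathcal F}\mathrm{eff}_\Pi(u).
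$$
By Theorem 2.1, the same number results if we use $\mathrm{sub}_\Pi(u)$, or use $r_\Pi(H,u)$ and maximize over $H$ as well.

### 5.1 Subsets of the parameters

For nonempty $S\subseteq\{1,\dots,n\}$, let $\mathbf R^S$ be the corresponding coordinate subspace.

**Theorem 5.1** *Suppose that all subspaces occurring in $\mathcal R$ are coordinate subspaces. Then conditions (a)-(d) are also equivalent to each of the following:*

*(e) the single data set $X=I$ has a design $u$ with $\mathrm{eff}_p(u)\ge\eta$ for all $(p,\eta)\in\mathcal R$; and*

*(f) every data set has an enclosing $H$ with $\mathrm{sec}_p(H)\ge\eta$ for all $(p,\eta)\in\mathcal R$.*

**Proof:** Clearly (b) implies (e), and (a) implies (f) by (2.3). For $X=I$, we have $M(u)=\mathrm{Diag}(u)$ and
$$
\mathrm{eff}_{\mathbf R^S}(u)=|S|\Big(\prod_{a\in S}u_a\Big)^{1/|S|}. \tag{5.1}
$$
Given $u$ as in (e), order the coordinates so that $u$ is nonincreasing, and take the coordinate flag with $w=u$. Then $\beta_{\mathbf R^S}$ equals (5.1), so (d) holds.

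Finally, apply (f) to the vertices of the cube $[-1,1]^n$. Averaging the constraints gives $\mathrm{Tr}\,H\le1$. The diagonal matrix with entries $1/|S|$ on $S$ and zero elsewhere is enclosing. Hadamard's inequality therefore yields
$$
\mathrm{sec}_{\mathbf R^S}(H)\le|S|\Big(\prod_{a\in S}H_{aa}\Big)^{1/|S|}.
$$
Any probability vector dominating the diagonal of $H$ now satisfies (e). □

**Corollary 5.1** *Let $\mathcal F=\{\mathbf R^S:S\in\mathcal S\}$. Then $\eta^*(\mathcal F)=\exp(-\mathrm{Cap})$, where $\mathrm{Cap}$ is the Shannon capacity, in natural units, of the channel that on input $S\in\mathcal S$ outputs a uniformly random element of $S$.*

**Proof:** The logarithm of (5.1) is $-D(P_S\|u)$, where $P_S$ is the uniform distribution on $S$ and $D$ is relative entropy. The redundancy-capacity theorem [8, Section 13.1] states that a finite channel with output distributions $P_S$ has capacity $\min_u\max_SD(P_S\|u)$. Now apply Theorem 5.1. □

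This parallels the theorem of Barron and Cover [3] that the value of side information to a log-optimal investor is at most a mutual information.

### 5.2 Nested subspaces

We can now answer the question about an unknown $k$.

**Corollary 5.2** *Let $\mathcal F$ be a chain of subspaces of dimensions $k_1<\dots<k_q$, and put $k_0:=0$. Then $\eta^*(\mathcal F)=1/\Gamma$, where*
$$
\Gamma:=\sum_{j=1}^q(k_j-k_{j-1})\alpha_j,\qquad \alpha_j:=\left(\frac{k_{j-1}^{k_{j-1}}}{k_j^{k_j}}\right)^{1/(k_j-k_{j-1})}.
$$
*For the dimensions $1,\dots,n$, this constant is*
$$
\Gamma_n=\sum_{j=1}^n\frac{(j-1)^{j-1}}{j^j}=\frac{\ln n}{\mathrm e}+\mathcal O(1).
$$

**Proof:** After an orthogonal change of coordinates, the $j$th subspace is spanned by the first $k_j$ unit vectors. By Theorem 5.1, it suffices to consider $X=I$.

Put $w_a:=\alpha_j/\Gamma$ for $k_{j-1}<a\le k_j$, and $w_a:=0$ for $a>k_q$. The products in (5.1) telescope, so the design $w$ has efficiency exactly $1/\Gamma$ for each member of the chain.

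Suppose that $u$ has efficiency at least $c/\Gamma>0$ for each member. Then
$$
\sum_{a\le k_j}\ln\frac{u_a}{cw_a}\ge0,\qquad j=1,\dots,q.
$$
The $\alpha_j$ decrease, because $x\ln x$ is convex. Multiply the $j$th inequality by $(\alpha_j-\alpha_{j+1})/\Gamma$, with $\alpha_{q+1}:=0$, and add. Together with Jensen's inequality, this gives
$$
\ln c\le\sum_{a\le k_q}w_a\ln(u_a/w_a)\le\ln\sum_{a\le k_q}u_a\le0 .
$$

The asymptotic formula follows from $1/(\mathrm ej)\le(j-1)^{j-1}/j^j\le1/(\mathrm e(j-1))$ for $j\ge2$. □

The telescoping weights are of the kind used in Pólya's proof of Carleman's inequality. For $n=2$, $10$, $100$, and $1000$, the values of $1/\Gamma_n$ to two decimals are $0.80$, $0.54$, $0.37$, and $0.28$.

By Theorem 5.1, the result also has a geometric form. Given a complete chain, every data set lies in one central ellipsoid whose $k$th section has area at most $\Gamma_n^{k/2}$ times the MAEC area, for all $k$. The cube shows that $\Gamma_n$ cannot be lowered.

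### 5.3 General families

For arbitrary subspaces, the answer depends only on dimensions of intersections. Given $p$, define for each subspace $V$
$$
\rho(V):=\sum_\Pi p(\Pi)\frac{\dim(\Pi\cap V)}{\dim\Pi}.
$$
Let $\bar\rho$ be the least concave function on $[0,n]$ with $\bar\rho(\dim V)\ge\rho(V)$ for all $V$. It is piecewise linear and nondecreasing, with $\bar\rho(0)=0$ and $\bar\rho(n)=1$. Its slopes $v_a:=\bar\rho(a)-\bar\rho(a-1)$ form a nonincreasing probability vector. Put
$$
\phi(p):=\kappa_p\prod_{a=1}^nv_a^{v_a}.
$$
The graph of $\bar\rho$ is a Harder-Narasimhan polygon [12]. Related dimension counts govern the Brascamp-Lieb inequalities [4].

**Theorem 5.2** *For every finitely supported $p$, we have $\inf_X\max_u\mathrm{eff}_p(u)=\phi(p)$.*

**Proof:** By Theorem 2.1, we must show that the maximum of $\beta_p$ over weighted flags is $\phi(p)$. By definition,
$$
\beta_p=\kappa_p\prod_aw_a^{\rho(F_a)-\rho(F_{a-1})}. \tag{5.2}
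$$
For $w>0$, summation by parts, the bound $\rho(F_a)\le\bar\rho(a)$, and Jensen's inequality give
$$
\ln\frac{\beta_p}{\kappa_p}=\ln w_n+\sum_{a<n}\rho(F_a)\ln\frac{w_a}{w_{a+1}}\le\sum_av_a\ln w_a\le\sum_av_a\ln v_a .
$$
So $\beta_p\le\phi(p)$, and this extends to all $w$ by continuity.

To attain the bound, let $0=n_0<\dots<n_l=n$ be the endpoints and breakpoints of $\bar\rho$. Since $\rho$ takes finitely many values, we can choose $V_j$ of dimension $n_j$ with $\rho(V_j)=\bar\rho(n_j)$. The dimension formula for subspaces gives
$$
\rho(V\cap V')+\rho(V+V')\ge\rho(V)+\rho(V').
$$
If $j<j'$ and $V_j\not\subseteq V_{j'}$, it follows that, for some $b\ge1$,
$$
\bar\rho(n_j-b)+\bar\rho(n_{j'}+b)\ge\bar\rho(n_j)+\bar\rho(n_{j'}).
$$
This is impossible, since the slopes to the left of $n_j$ strictly exceed those to the right of $n_{j'}$. The $V_j$ are therefore nested.

Extend them to a flag and take $w=v$. On each block $n_{j-1}<a\le n_j$, the weights are constant, and the nonnegative exponents in (5.2) have the same sum as the $v_a$. Hence $\beta_p=\phi(p)$. □

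**Corollary 5.3** *Positive efficiencies $\eta_1,\dots,\eta_q$ for distinct subspaces $\Pi_1,\dots,\Pi_q$ are simultaneously attainable on every data set if and only if $\prod_j\eta_j^{p(\Pi_j)}\le\phi(p)$ for every distribution $p$ on these subspaces.*

**Proof:** Necessity follows from Theorem 5.2. For sufficiency, fix $X$. Let $Y$ be the set of $y\in\mathbf R^q$ such that some design has $\mathrm{eff}_{\Pi_j}(u)\ge\exp y_j$ for all $j$. This set is nonempty, closed, convex, and closed under decreasing coordinates.

If $(\ln\eta_j)_j\notin Y$, it is strictly separated from $Y$ by a nonnegative vector, which we normalize to a distribution $p$. Any design can be given positive efficiencies for all $j$, at arbitrarily small loss, by mixing in the uniform design. Hence $\max_u\mathrm{eff}_p(u)<\prod_j\eta_j^{p(\Pi_j)}\le\phi(p)$, contradicting Theorem 5.2. □

For example, let $p$ be supported on lines in $\mathbf R^2$, with largest probability $p_1$. Then $\phi(p)=v^v(1-v)^{1-v}$ with $v=\max\{p_1,1/2\}$, whatever the number of lines or the angles between them.

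### 5.4 Simultaneous approximate feasibility

We can also ask that the cylinders generated by the design itself nearly contain the data. For $M=M(u)\succ0$, the variances of [1] are
$$
\omega_i^\Pi(u)=x_i^TM^{-1}B(B^TM^{-1}B)^{-1}B^TM^{-1}x_i .
$$
The design is called $\epsilon$-primal feasible for $\Pi$ if they are all at most $(1+\epsilon)\dim\Pi$.

**Theorem 5.3** *Suppose that the members of $\mathcal F$ together span $\mathbf R^n$. Let $U_k$ be the sum of the members of dimension at most $k$, with $U_0=0$, and put*
$$
\Lambda:=\sum_{k=1}^n\frac{\dim U_k-\dim U_{k-1}}{k}.
$$
*Every data set has a nonsingular design that is $\epsilon$-primal feasible for all $\Pi\in\mathcal F$ if and only if $1+\epsilon\ge\Lambda$.*

**Proof:** Extend the chain of the $U_k$ to a flag, which we may take to be the coordinate flag. Put $w_a:=1/(k\Lambda)$ for $\dim U_{k-1}<a\le\dim U_k$. Apply Lemma 3.1 with $T$ upper triangular, and let $z=T^{-1}x_i$.

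For $\Pi\in\mathcal F$ of dimension $k$, the number $\omega_i^\Pi(u)$ is the squared length of the orthogonal projection of $z$ onto $T^{-1}\Pi\subseteq U_k$. Hence
$$
\omega_i^\Pi(u)\le\sum_{a\le\dim U_k}z_a^2\le k\Lambda\,z^TWz\le k\Lambda .
$$

Conversely, build a basis of $\mathbf R^n$ by extending, for each $k$, a basis of $U_{k-1}$ to one of $U_k$ with vectors from $k$-dimensional members of $\mathcal F$. Use this basis as the data set. If $x_i$ was taken from $\Pi$, then $\omega_i^\Pi(u)=x_i^TM^{-1}x_i=1/u_i$. Thus $\epsilon$-primal feasibility forces $u_i\ge1/((1+\epsilon)\dim\Pi)$. Summing over $i$ gives $1+\epsilon\ge\Lambda$. □

For a complete chain, $\Lambda=1+1/2+\dots+1/n$.

## 6 The algorithm and its convergence

We compute the pair $(H,u)$ of Theorem 3.1 approximately, by Frank-Wolfe steps on $h$. Coordinates are chosen so that $Q=I$, and all triangular factors are upper triangular.

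> **Algorithm 1:** Computes one enclosing ellipsoid and one design for all subspaces.
>
> **Input:** $X$, weights $w_1\ge\dots\ge w_n>0$ adding to one, and $\epsilon\in(0,1]$.
>
> **Step 0.** Let $u$ be uniform. Factor $M(u)=TT^T$ and compute $\tilde x_i:=T^{-1}x_i$ for all $i$.
>
> **Step 1.** Find $j$ attaining $\gamma:=\max_i\tilde x_i^TW\tilde x_i$. If $\gamma\le1+\epsilon$, refactor $M(u)=TT^T$ and STOP, returning $u$ and $H:=T^{-T}WT^{-1}/\gamma$.
>
> **Step 2.** Set $\lambda:=w_n(\sqrt\gamma-1)/\gamma$ and replace $u$ by $(u+\lambda e_j)/(1+\lambda)$.
>
> **Step 3.** Update the vectors $\tilde x_i$ as in the appendix. Go to Step 1.

The analysis follows the pattern of Khachiyan [16] and of [1].

**Theorem 6.1** *Algorithm 1 stops after at most $1+(2\ln m+20/\epsilon)/w_n$ updates, each requiring $\mathcal O(mn)$ arithmetic operations and square roots. Its output $H$ is enclosing, and $r_\Pi(H,u)\ge\beta_\Pi/(1+\epsilon)$ for every nonzero subspace $\Pi$.*

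**Proof:** The claims about the output follow from the definition of $\gamma$ and the computation (3.3). The cost of an update is established in the appendix.

Let $\delta$ be the gap between $\max_{u'}h(M(u'))$ and the current value. For $C\succ0$, the squared diagonal entries of its triangular factor are at most the $C_{aa}$. Jensen's inequality therefore gives $h(C)\le\ln(W\bullet C)$. Taking $C=T^{-1}M(u')T^{-T}$ and using (3.1), we obtain
$$
\delta\le\ln\gamma. \tag{6.1}
$$
Since $\sum_iu_i\tilde x_i^TW\tilde x_i=\mathrm{Tr}\,W=1$, we initially have $\gamma\le m$ and $\delta\le\ln m$.

Consider an update, with $z:=\tilde x_j$ and $t_a:=1+\lambda\sum_{b\ge a}z_b^2$. By (3.1) and the appendix, the increase in $h$ is
$$
\Delta=\sum_aw_a\ln\frac{t_a}{t_{a+1}}-\ln(1+\lambda).
$$
We have $\ln(t_a/t_{a+1})\ge\lambda z_a^2/t_a$ and $t_a\le1+\lambda\gamma/w_n=\sqrt\gamma$. Hence
$$
\Delta\ge\lambda(\sqrt\gamma-1)=w_n(1-\gamma^{-1/2})^2. \tag{6.2}
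$$
By (6.1) and the inequality $1-\exp(-x)\ge x/(1+x)$, this implies
$$
\Delta\ge\frac{w_n\delta^2}{(2+\delta)^2}\ge\frac{w_n\delta^2}{8+2\delta^2}.
$$

The function $\psi(\delta):=2\delta-8/\delta$ is increasing and concave for $\delta>0$. So an update that leaves a positive gap decreases $\psi$ by at least $\psi'(\delta)\Delta\ge w_n$. After at most $1+(2\ln m+8/\epsilon)/w_n$ updates, the algorithm has therefore stopped or reached $\delta\le\epsilon$.

Every later update has $\gamma>1+\epsilon$. Since $1-(1+\epsilon)^{-1/2}\ge(1-2^{-1/2})\epsilon$, inequality (6.2) gives $\Delta\ge w_n\epsilon^2/12$. There are at most $12/(w_n\epsilon)$ such updates. □

For the complete chain of Corollary 5.2, we have $w_n\ge1/(\mathrm en\Gamma_n)$. Thus, for $n\ge2$, a total of $\mathcal O(n\ln n\,(\ln m+1/\epsilon))$ updates serves all $k$ at once.

If $w_n$ is small or zero, we can use the weights $(w_a+\epsilon/n)/(1+\epsilon)$ instead. This loses at most one more factor $1+\epsilon$ in each $\beta_\Pi$, and the bound becomes $\mathcal O((n/\epsilon)(\ln m+1/\epsilon))$ updates.

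## 7 Discussion and Conclusions

We have characterized the simultaneous $D_k$-efficiencies that can be promised without knowing the data. Every such promise is kept by a weighted flag chosen from the requirements alone, and is certified, with no further loss, by a single enclosing ellipsoid. The same characterization holds for D-efficiencies in submodels.

The results concern approximate designs and determinant criteria. For sections of an ellipsoid considered without a design, condition (d) is always sufficient, but we have proved it necessary only for coordinate subspaces.

Theorem 2.1 treats subsets of parameters and submodels separately, and the two cannot simply be mixed. Let $n=2$ and let $\Pi$ be the first axis. For $X=I$, one design has $\mathrm{eff}_\Pi=\mathrm{sub}_\Pi=1$. For the points $(1,0)$ and $(t,1)$ with $t>1$, however, $\mathrm{eff}_\Pi(u)=u_1$ and $\mathrm{sub}_\Pi(u)=u_2+u_1/t^2$. The best common efficiency then tends to $1/2$ as $t\to\infty$. We leave open the exact guarantees for families that combine the two kinds of criteria.

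## 8 Appendix: algebraic details of Section 6

Let $I+\lambda zz^T=ZZ^T$, with $Z$ upper triangular with positive diagonal. Let $t_a=1+\lambda\sum_{b\ge a}z_b^2$, so that $t_{n+1}=1$. We claim that, for every $y\in\mathbf R^n$,
$$
(Z^{-1}y)_a=\sqrt{\frac{t_{a+1}}{t_a}}\left(y_a-\frac{\lambda z_a}{t_{a+1}}\sum_{b>a}z_by_b\right). \tag{8.1}
$$
This is a form of the rank-one factorization of Gill, Golub, Murray, and Saunders [11]. To verify it, put
$$
c_a:=\sum_{b\ge a}y_b^2-\frac{\lambda}{t_a}\Big(\sum_{b\ge a}z_by_b\Big)^2 .
$$
Expanding shows that the square of the right-hand side of (8.1) is $c_a-c_{a+1}$. These squares add up to $c_1$, which equals $y^T(I+\lambda zz^T)^{-1}y$ by the Sherman-Morrison formula. The right-hand side of (8.1) defines an upper triangular map with positive diagonal, so it is $Z^{-1}$ by uniqueness of the factorization. In particular, $Z_{aa}^2=t_a/t_{a+1}$.

Step 2 replaces $T$ by $TZ/\sqrt{1+\lambda}$, and hence $\tilde x_i$ by $\sqrt{1+\lambda}\,Z^{-1}\tilde x_i$. Accumulating the sums in (8.1) from the last coordinate to the first takes $\mathcal O(n)$ operations per point.
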